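# What the Endpoint Is Worth: Sharp Dimension Bounds for Softmax on Weibull Data

Claude

*Autonomous unpublished manuscript*

## Abstract

WEINCE replaces the InfoNCE logit by a blend of cosine similarity and a logarithmic endpoint term. The argument that softmax is misspecified holds the scores fixed, but a retrained encoder could compensate for the wrong link. We determine how well it can. Take data on a sphere generated exactly by the WEINCE link, with a fixed blend weight $\lambda\in(0,1)$ and the true Weibull tail index. As the embedding dimension $D$ and the number of negatives $K$ grow, at any relative rate, the smallest population excess loss of softmax is

$$
(1+o(1))\,\frac{\lambda^2}{2D}\,\min\Big\{\log K,\ \frac{\lambda}{1-\lambda}\log D\Big\}^2 .
$$

A shared cosine encoder attains this value, and no pair of unnormalized encoders improves on it. We also bound the gain on arbitrary data. If a smoothly regularized WEINCE link has fixed parameters and range $R\le D/4$, it beats $D$-dimensional InfoNCE by at most $R^2/(2D)+5R/D$ nats. The constant $1/2$ is optimal.

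## 1 Introduction

InfoNCE trains an encoder by asking a softmax to select a positive example from a set of negatives (Oord et al., 2018). Erol et al. (2026) read this softmax as a model of top-1 choice. Cosine similarities have a finite endpoint, and extreme value theory leads them to add a shortfall term $-\beta\log(1-s)$ to the logit. They call the resulting loss WEINCE. Their Appendix C shows that no temperature makes the two links agree, and illustrates the error floor that results.

That comparison uses the same scores under both links. In representation learning the scores are learned too, so the relevant competitor is the best softmax encoder. Its only structural limitation is that its logit matrix has rank at most $D$.

This limitation is known as the softmax bottleneck (Yang et al., 2018). Uesaka et al. (2025) and Yoshida et al. (2026) use related obstructions to motivate richer similarities, and Bangachev et al. (2026) give sharp-order bounds on the dimension needed for a retrieval margin. The closest result on the contrastive loss is due to Li et al. (2026). They bound the excess loss at $K=\infty$ from above by the squared spectral tail of the log density ratio. Their theorem assumes a bounded density ratio with a continuous logarithm, and uniformly bounded spectral truncations. An endpoint singularity violates these assumptions, and we will see that it also violates the conclusion.

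We prove two results about population loss. The first gives the exact asymptotic cost of softmax on data for which WEINCE is Bayes optimal, including the leading constant and a transition at $K=D^{\lambda/(1-\lambda)}$. The second is a distribution-free ceiling on the gain of fixed-parameter WEINCE, whose leading constant is shown to be optimal by the first.

## 2 The Endpoint Correction Against a Retrained Encoder

**Definition 2.1 (Loss and score classes).** Let $(X,Y_0)$ be a positive pair. Let $Y_1,\dots,Y_K$ be independent copies of $Y_0$, independent of that pair. For a measurable score $A(x,y)$, put

$$
\mathcal L_K(A)=\mathbb E\Big[-A(X,Y_0)+\log\frac1{K+1}\sum_{j=0}^K e^{A(X,Y_j)}\Big].
$$

This is the InfoNCE loss minus $\log(K+1)$. For $K=\infty$, replace the average by $\mathbb E[e^{A(X,Y_1)}\mid X]$, as in Wang and Isola (2020). We use two classes of softmax scores:

- $\mathcal C_D$ consists of the scores $\langle f(x),f(y)\rangle/\tau'$, with $f$ taking values in $S^{D-1}$ and $\tau'>0$.
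- $\mathcal B_D\supset\mathcal C_D$ consists of the scores $\langle u(x),v(y)\rangle$, with $u,v$ taking values in $\mathbb R^D$.

Encoders are arbitrary measurable maps. The larger class allows two towers, free norms and anchor-dependent temperatures.

### 2.1 A Model in Which WEINCE Is Exactly Right

Fix an integer $m\ge1$ and let $\sigma$ be the uniform distribution on $S^m\subset\mathbb R^{m+1}$. Write $s=\langle x,y\rangle$. For independent points, $\mathbb P(1-s\le t)$ is asymptotic to a constant times $t^{m/2}$ as $t\downarrow0$. Thus the negative shortfalls have Weibull index $\beta=m/2$, which is the quantity that the tail fit in WEINCE aims to estimate.

**Definition 2.2 (Endpoint model).** Fix $\lambda\in(0,1)$ and $\tau>0$, and set

$$
\ell(x,y)=(1-\lambda)\frac{s}{\tau}-\lambda\beta\log(1-s)+\text{const},\qquad r=e^{\ell},\qquad \beta=\frac m2 .
$$

The constant is chosen so that $\int r(x,y)\,d\sigma(y)=1$. Draw $X\sim\sigma$, and draw $Y_0$ from the density $r(X,\cdot)$.

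The restriction $\lambda<1$ is needed for $r$ to be integrable. The log density ratio $\ell$ minimizes $\mathcal L_K$ for every $K$. So WEINCE with these parameters and the identity encoder is Bayes optimal in dimension $m+1$.

Write $\mathcal E_K(A)=\mathcal L_K(A)-\mathcal L_K(\ell)$. At $K=\infty$ this is the mean KL divergence from $r(X,\cdot)$ to the density proportional to $e^{A(X,\cdot)}$. It is taken to be infinite if the latter cannot be normalized. Our question is the following.

> *How small can $\mathcal E_K$ be when the link is softmax and the encoder has $D$ dimensions?*

### 2.2 The Exact Cost of Softmax

**Theorem 2.3 (Cost of softmax).** *In the endpoint model, fix $m,\lambda,\tau$. For $K\in\mathbb N\cup\{\infty\}$ define*

$$
\Lambda=\min\Big\{\log K,\ \frac{\lambda}{1-\lambda}\log D\Big\}.
$$

*As $\min(K,D)\to\infty$, both $\inf_{\mathcal C_D}\mathcal E_K$ and $\inf_{\mathcal B_D}\mathcal E_K$ equal*

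$$
(1+o(1))\,\frac{\lambda^2\Lambda^2}{2D}.
$$

The proof is in Appendix C. The leading term depends on neither $m$ nor $\tau$. Extra negatives increase it until $K=D^{\lambda/(1-\lambda)}$, and have no effect on it afterwards. At $K=\infty$, reaching excess loss $\delta\to0$ takes

$$
D\sim\frac{\lambda^4}{2(1-\lambda)^2}\,\frac{\log^2(1/\delta)}{\delta}
$$

softmax dimensions, whereas WEINCE has zero excess in dimension $m+1$.

**An informal reading.** Low spherical harmonics, using a small fraction of the $D$ coordinates, represent $\ell$ down to caps of measure about $1/D$. A cap of measure $V$ around the anchor has weight about $V\min(V^{-\lambda},K)$ in the loss. This weight falls to $1/D$ at $V=1/(De^{\Lambda})$. Between the two scales the logit rises by $\lambda\Lambda$. Random features reproduce that peak while adding noise of variance $\lambda^2\Lambda^2/D$ to ordinary pairs. The lower bound says that no encoder does this more cheaply.

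**Remark 2.4.** On harmonics of degree $j$, the kernel $\ell$ has eigenvalue $O(j^{-m})$; see the proof of Lemma C.3. The multiplicity is $O(j^{m-1})$, so the squared spectral tail beyond rank $D$ is $O(1/D)$. By Theorem 2.3, the true excess at $K=\infty$ is larger by a factor of at least order $\log^2D$. The bound of Li et al. (2026) therefore does not extend to endpoint singularities.

### 2.3 The Obstruction

Throughout, let $\varphi(t)=e^t-1-t$. The lower bound uses the following tool, proved in Appendix A.

**Lemma 2.5 (Exponential trace–rank inequality).** *Let $B$ be a real square matrix with rank at most $D$ and $\operatorname{tr}B\ge0$. Then*

$$
\sum_{i,j}\varphi(B_{ij})\ge\frac{(\operatorname{tr}B)^2}{2D}.
$$

Scaling $B$ toward zero recovers $(\operatorname{tr}B)^2\le D\sum B_{ij}^2$. That inequality underlies the bounds of Welch (1974) and Alon (2009), and the higher-moment bounds of Latała and Nayar (2020). It is not enough here, because cross entropy charges a very negative logit error only linearly.

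## 3 A Ceiling on the Gain of WEINCE

We now allow arbitrary data. For constants $\lambda\in[0,1]$ and $\beta,\tau,\varepsilon>0$, consider the regularized link and its range:

$$
g(s)=(1-\lambda)\frac s\tau-\lambda\beta\log(1+\varepsilon-s),\qquad R=g(1)-g(-1).
$$

**Theorem 3.1 (Largest gain).**

*(a) Take any data distribution, any $K\in\mathbb N\cup\{\infty\}$, and any encoder $f$ into a sphere of any finite dimension. If $D\ge\max(4R,2)$, then*

$$
\inf_{A\in\mathcal C_D}\mathcal L_K(A)\le\mathcal L_K\big(g(\langle f(\cdot),f(\cdot)\rangle)\big)+\frac{R^2}{2D}+\frac{5R}{D}.
$$

*(b) For every $c<1/2$ there are a data distribution on the circle and links $g_D$ with ranges $R_D=\Theta(\log D)$ that have the following property. For $K=\infty$ and all large $D$, the link $g_D$ with a two-dimensional encoder beats every score in $\mathcal B_D$ by at least $cR_D^2/D$.*

The proof is in Appendix D. Part (a) uses only that $g(s)-g(-1)$ is a power series in $1+s$ with nonnegative coefficients. No other link of this form can improve on the ceiling.

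**Scope.** The algorithm of Erol et al. also re-estimates $\lambda$ and $\beta$ from each batch, and clips $s$ at $1-\varepsilon$ inside the logarithm. Our theorems concern fixed parameters and omit that clip.

## 4 Conclusion

On data that follow the endpoint link exactly, retraining a softmax encoder leaves an excess loss asymptotic to $\lambda^2\Lambda^2/(2D)$. On arbitrary data, a fixed link of range $R\le D/4$ gains at most $R^2/(2D)+5R/D$, and the constant $1/2$ cannot be lowered. The expressive advantage of the correction is therefore real, but it vanishes at a known rate as the embedding widens. Effects on optimization, sample complexity and downstream accuracy are outside these results.

## Impact Statement

This paper is theoretical and releases no data or models.

## References

- Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
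- Atkinson, K. and Han, W. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- Briët, J., de Oliveira Filho, F. M., and Vallentin, F. The positive semidefinite Grothendieck problem with rank constraint. *ICALP*, 2010.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- Erol, M., Evren, S., Ozel, O., Morgan, A., Ryu, J. J., and Zheng, L. When softmax fails at the top: extreme-value corrections for InfoNCE. arXiv:2606.00262, 2026.
- Gutmann, M. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- Kar, P. and Karnick, H. Random feature maps for dot product kernels. *AISTATS*, 2012.
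- Latała, R. and Nayar, P. Hadamard products and bounds on moments of random vectors. *Adv. Math.*, 2020.
- Li, Y., Zhang, Z., Ying, Y., and Zhou, D.-X. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- Oord, A. van den, Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- Schoenberg, I. J. Positive definite functions on spheres. *Duke Math. J.*, 1942.
- Uesaka, T. et al. Weighted point set embedding for multimodal contrastive learning toward optimal similarity metric. *ICLR*, 2025.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Welch, L. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. W. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.
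- Yoshida, N., Hayakawa, S., Takida, Y., Uesaka, T., Wakaki, H., and Mitsufuji, Y. Theoretical refinement of CLIP by utilizing linear structure of optimal similarity. *TMLR*, 2026.

---

## A Proof of the Trace–Rank Inequality

The process below is an uncentered, unnormalized version of the stochastic localization of Eldan (2013).

*Proof of Lemma 2.5.* Write $B_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^D$. Fix $T\ge0$ and $\zeta>0$. For nonnegative weights $p_i$, define

$$
\Sigma=\sum_ip_iv_iv_i^\top,\qquad Q=(\Sigma+\zeta I)^{-1/2},\qquad a_i=Qv_i,\qquad \mu=\sum_ip_iv_i .
$$

Then $\sum_ip_i|a_i|^2=\operatorname{tr}(Q\Sigma Q)\le D$. Let $W$ be a standard Brownian motion in $\mathbb R^D$, and solve

$$
dp_i=p_i\langle a_i,dW\rangle,\qquad p_i(0)=1 .
$$

The $a_i$ are smooth bounded functions of the weights. So the solution is global, and each $p_i$ is a positive martingale with finite moments of all orders.

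**Step 1: An entrywise bound.** Put $Z_{ij}=p_i(T)p_j(T)$ and $Y_{ij}=\int_0^T\langle a_i,a_j\rangle\,dt$. Then $Z_{ij}e^{-Y_{ij}}$ is the stochastic exponential of $\int\langle a_i+a_j,dW\rangle$ at time $T$, so it has mean one. Hence

$$
e^{B_{ij}}=\mathbb E\big[Z_{ij}e^{B_{ij}-Y_{ij}}\big]\ge\mathbb E\big[Z_{ij}(1+B_{ij}-Y_{ij})\big].
$$

Rearranging gives

$$
\varphi(B_{ij})\ge(\mathbb EZ_{ij}-1)B_{ij}-\big(\mathbb E[Z_{ij}Y_{ij}]-\mathbb EZ_{ij}+1\big). \tag{A.1}
$$

By Itô's formula, $\mathbb EZ_{ij}-1=\mathbb E\int_0^Tp_ip_j\langle a_i,a_j\rangle\,dt$.

**Step 2: The first term.** We have $\sum_jp_j\langle a_i,a_j\rangle v_j=\Sigma Q^2v_i=v_i-\zeta Qa_i$. Also $\|\zeta Q\|\le\sqrt\zeta$ and $\mathbb Ep_i=1$. Cauchy–Schwarz therefore gives

$$
\sum_{i,j}(\mathbb EZ_{ij}-1)B_{ij}=\mathbb E\int_0^T\sum_ip_i\langle u_i,v_i-\zeta Qa_i\rangle\,dt\ \ge\ T\operatorname{tr}B-T\Big(\zeta D\sum_i|u_i|^2\Big)^{1/2}.
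$$

**Step 3: The second term.** Since $\mu$ is a martingale, the last bracket in (A.1), summed over $i,j$, equals

$$
\int_0^T\mathbb E\big[|Q_t\mu_T|^2-|Q_t\mu_t|^2\big]dt=\int_0^T\mathbb E|Q_t(\mu_T-\mu_t)|^2dt .
$$

Now $d\mu=\Sigma Q\,dW$, the matrix $\Sigma Q^2\Sigma$ is at most $\Sigma$ in the semidefinite order, and $\Sigma$ is a martingale. So the covariance of $\mu_T$ given the past up to time $t$ is at most $(T-t)\Sigma_t$. The integral is thus at most $\int_0^T(T-t)D\,dt=DT^2/2$.

Letting $\zeta\to0$ yields $\sum\varphi(B_{ij})\ge T\operatorname{tr}B-DT^2/2$. Take $T=\operatorname{tr}B/D$. ∎

## B Rounding a Kernel to Cosine Similarity

Random features for dot product kernels are due to Kar and Karnick (2012), building on Schoenberg (1942). We use a normalized Gaussian projection, as in Briët et al. (2010), and track its effect on the loss.

**Lemma B.1.** *Let $k(x,y)=R\langle\psi(x),\psi(y)\rangle\ge0$, where $R>0$ and $\psi$ is a measurable map into the unit sphere of a separable Hilbert space. Let $A_0$ be a bounded score, and let $D\ge\max(4R,2)$. For any data distribution and any $K\le\infty$, there is an encoder $f$ into $S^{D-1}$ with*

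$$
\mathcal L_K\big(A_0+R\langle f(\cdot),f(\cdot)\rangle\big)\le\mathcal L_K(A_0+k)+\frac{R^2}{2D}+\frac{5R}D .
$$

*Proof.* Let $f(x)=G\psi(x)/|G\psi(x)|$, where $G$ has $D$ rows of independent standard Gaussians. Fix $x,y$, and put $\rho=k(x,y)/R$ and $\hat\rho=\langle f(x),f(y)\rangle$. If $\rho=1$ then $\hat\rho=1$, so assume $0\le\rho<1$.

**Step 1: The law of $\hat\rho$.** The two projections have the joint law of $\sqrt{(1+\rho)/2}\,P\pm\sqrt{(1-\rho)/2}\,P'$, with $P,P'$ independent standard Gaussian vectors. Put

$$
\xi=\frac{|P|^2-|P'|^2}{|P|^2+|P'|^2},\qquad \gamma=\frac{\langle P,P'\rangle}{|P||P'|},\qquad \rho_0=\frac{\rho+\xi}{1+\rho\xi}.
$$

The variables $\xi$ and $\gamma$ are independent. They are distributed as one coordinate of a uniform point on $S^D$ and on $S^{D-1}$, respectively. In particular, both are symmetric, and their even moments are at most those of $N(0,1/D)$. Expanding the norms gives

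$$
\hat\rho=\rho_0\big(1-(1-\rho_0^2)\gamma^2\big)^{-1/2}.
$$

For $\rho_0\ne0$, the quantity $|\hat\rho|$ is convex and increasing in $\gamma^2$, running from $|\rho_0|$ to $1$. Hence $|\hat\rho-\rho_0|\le\gamma^2$. Moreover,

$$
\rho_0-\rho=(1-\rho^2)\xi-\frac{\rho(1-\rho^2)\xi^2}{1+\rho\xi},
$$

and the subtracted term lies in $[0,2\xi^2]$. Therefore

$$
\mathbb E\hat\rho\ge\rho-\frac3D,\qquad
\mathbb Ee^{R(\hat\rho-\rho)}\le e^{R^2/(2D)}\Big(1-\frac{2R}D\Big)^{-1/2}\le e^{R^2/(2D)+2R/D}.
$$

**Step 2: The loss.** Average over $G$. By the first bound, the term $-A(X,Y_0)$ increases by at most $3R/D$. By Jensen's inequality and the second bound, the logarithmic term increases by at most $R^2/(2D)+2R/D$. Some realization of $G$ does at least as well as the average. ∎

## C Proof of the Exact Cost

### C.1 Proof Structure

The proof has four parts.

1. Lemma C.1 bounds the $K$-sample excess loss below by a cost on single pairs.
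2. Lemma C.2 makes the two views independent given a latent variable.
3. Lemma C.3 separates $\ell$ into a low-rank part and a narrow peak.
4. The lower bound applies Lemma 2.5 to a sampled matrix whose diagonal lies in the peak. The upper bound applies Lemma B.1 to the peak.

Fix $\eta\in(0,1/4)$. Implicit constants may depend on $m,\lambda,\tau,\eta$, and nothing else. All $o(1)$ terms refer to $\min(K,D)\to\infty$, so that $\Lambda\to\infty$, and are uniform in the score. We let $\eta\to0$ at the end.

Write $\mathbb E_0$ for expectation when all points are independent with law $\sigma$. Set

$$
b=\lambda m/2,\qquad w=(1-s)/2,\qquad q=1-w .
$$

Then $r\asymp w^{-b}$, and $r_{\min}:=\inf r>0$. Under $\mathbb E_0$, the variable $w$ is $\mathrm{Beta}(m/2,m/2)$.

### C.2 From Batches to Pairs

Let $\Delta=A-\ell$, and write $r_j,\Delta_j$ for the values at $(X,Y_j)$. For finite $K$, change measure to $\mathbb E_0$ and symmetrize over the position of the positive. This gives

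$$
\mathcal E_K(A)=\frac1{K+1}\,\mathbb E_0\min_c\sum_{j=0}^Kr_j\,\varphi(\Delta_j-c). \tag{C.1}
$$

Indeed, the minimizer is $c=\log(\sum r_je^{\Delta_j}/\sum r_j)$, and the minimum is $c\sum r_j-\sum r_j\Delta_j$. For $K=\infty$, the average over $j$ becomes an integral against $\sigma$. Taking $c=0$ shows, for all $K$, that

$$
\mathcal E_K(A)\le\mathbb E_0[r\varphi(\Delta)]. \tag{C.2}
$$

For $\rho,S>0$ define the logistic cost

$$
\Psi(\rho,S,t)=\min_c\{\rho\varphi(t-c)+S\varphi(-c)\}=(\rho+S)\log\frac{\rho e^t+S}{\rho+S}-\rho t .
$$

This is the excess cost in binary noise-contrastive estimation (Gutmann and Hyvärinen, 2012). It increases with $\rho$ and $S$, and is at most $\rho\varphi(t)$. It is convex in $t$, with minimum $0$ at $t=0$. Its second derivative in $t$ is at least $\rho e^t/(1+\rho e^t/S)^2$, and $\Psi(1,1,t)=2\log\cosh(t/2)$. Consequently,

$$
\Psi(\rho,S,t)\ge\frac{\rho\varphi(t)}{(1+\eta)^2}\quad\text{if }\rho\max(1,e^t)\le\eta S, \tag{C.3}
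$$

$$
\Psi(\rho,S,t)\ge\tfrac15\min(\rho,S)\quad\text{if }|t|\ge1. \tag{C.4}
$$

From now on, put $S=\eta r_{\min}e^\Lambda$.

**Lemma C.1.** *If $K\ge1/\eta$ and $\mathcal E_K(A)<\infty$, there is a measurable function $c(x)$ such that*

$$
(1-2\eta)\,\mathbb E_0\Psi\big(r,S,\Delta-c(X)\big)\le\mathcal E_K(A).
$$

*Proof.* For $K=\infty$, take $c(x)=\log\int e^{A(x,y)}d\sigma(y)$ and use $\Psi\le r\varphi$.

For finite $K$, restrict the sum in (C.1) to its first $k$ points. Let $F_k$ be its minimum, $c_k$ its minimizer, and $S_k$ its total weight. As a function of $c$, this partial sum equals $F_k+S_k\varphi(c_k-c)$. Adding a new point $Y$ therefore increases the minimum by

$$
\Psi\big(r(X,Y),S_k,\Delta(X,Y)-c_k\big).
$$

The expectations of these increments, for $k=1,\dots,K$, sum to $(K+1)\mathcal E_K(A)$. At least $(1-2\eta)(K+1)$ indices satisfy $k\ge\eta(K+1)$, and for them $S_k\ge kr_{\min}\ge S$. One such index has expected increment at most $\mathcal E_K(A)/(1-2\eta)$.

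Replace $S_k$ by $S$. The first $k$ points are independent of $(X,Y)$, so fix them at values for which the conditional expectation is at most its mean. Then $c_k$ is a function of $X$ alone. ∎

### C.3 Two Decompositions of the Model

**Lemma C.2 (Latent variable).** *Let $p_z(x)\propto e^{\langle z,x\rangle}$ be a probability density with respect to $\sigma$. There is a probability measure $\pi$ on $\mathbb R^{m+1}$ such that $r(x,y)=\int p_z(x)p_z(y)\,d\pi(z)$.*

*Proof.* The identity $(1-s)^{-b}=\Gamma(b)^{-1}\int_0^\infty t^{b-1}e^{-t(1-s)}dt$ expresses $r$ as a positive mixture of the kernels $e^{\alpha s}$ with $\alpha>0$. For a standard Gaussian vector $G$, we have $e^{\alpha(1+s)}=\mathbb Ee^{\sqrt\alpha\langle G,x+y\rangle}$. This gives the representation with a positive measure $\pi$. Integrating over $x,y$ shows that its mass is one. ∎

Choose $\kappa$ with $\pi(|z|\le\kappa)\ge1-\eta$, and put

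$$
\bar r(x,y)=\int_{|z|\le\kappa}p_z(x)p_z(y)\,d\pi(z).
$$

Then $\bar r\le r$ and $\bar r\lesssim1$.

For an integer $N\ge1$, define

$$
h_N=b\sum_{k\le N}\frac{q^k}k,\qquad T_N=b\sum_{k>N}\frac{q^k}k,
$$

so that $\ell=\text{const}+(1-\lambda)s/\tau+h_N+T_N$. Split $h_N=h_N^{\le J}+h_N^{>J}$ according to spherical harmonic degree.

**Lemma C.3 (Head and peak).** *Let $N,J\ge1$.*

*(i) On the diagonal, $h_N=b\log N+O(1)$. For $0<w\le1/N$, we have $T_N=b\log\frac1{Nw}+O(1)$.*

*(ii) $\mathbb E_0[e^{T_N}-1]\lesssim N^{-m/2}$ and $\mathbb E_0[rT_N]\lesssim N^{-(1-\lambda)m/2}$.*

*(iii) The kernels $h_N^{\le J}$ and $h_N^{>J}$ are positive semidefinite with constant diagonal. Moreover,*

$$
|h_N^{>J}|\le\frac{bmN}{2J^2},\qquad \mathbb E_0\big[(h_N^{>J})^2\big]\lesssim\frac{N}{J^{m+2}} .
$$

*Proof.* (i) The first claim is the harmonic sum. For the second, use $h_N+T_N=-b\log w$ and $0\le\sum_{k\le N}(1-q^k)/k\le Nw$.

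(ii) We have

$$
T_N=b\int_w^1(1-t)^N\frac{dt}t\le bE_1(Nw),\qquad E_1(u):=\int_u^\infty e^{-t}\frac{dt}t .
$$

The event $\{w\le t\}$ has probability $O(t^{m/2})$ under $\mathbb E_0$, and $O(t^{m/2-b})$ under the weight $r$. Since $E_1$ is decreasing, the two expectations are bounded by constants times

$$
\int_0^\infty\big(e^{bE_1(Nt)}-1\big)t^{m/2-1}dt\qquad\text{and}\qquad\int_0^\infty E_1(Nt)\,t^{m/2-b-1}dt .
$$

Both integrals converge because $0<b<m/2$. Substituting $u=Nt$ gives the stated powers.

(iii) We use the Funk–Hecke and Rodrigues formulas (Atkinson and Han, 2012, Chapter 2). They say that a polynomial kernel $h(s)$ acts on harmonics of degree $j$ with eigenvalue

$$
\mu_j=\frac{c_m}{2^j\,\Gamma(j+m/2)}\int_{-1}^1h^{(j)}(s)(1-s^2)^{j+m/2-1}ds,
$$

where $c_m>0$ depends only on $m$. For $h=h_N$ we have $\mu_0\ge0$. For $j\ge1$, termwise differentiation gives $0\le h_N^{(j)}(s)\le b(j-1)!\,(1-s)^{-j}$. A beta integral then yields

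$$
0\le\mu_j\lesssim\frac{(j-1)!}{\Gamma(j+m)}\le j^{-m},
$$

uniformly in $N$. This proves positive semidefiniteness.

Write $h_N=\sum_j\alpha_jP_j(s)$, where the Gegenbauer polynomials are normalized by $P_j(1)=1$. Here $\alpha_j\ge0$ is $\mu_j$ times its multiplicity. We have $|P_j|\le1$ and $P_j'(1)=j(j+m-1)/m\ge j^2/m$. Since $h_N'(1)=bN/2$, it follows that $\sum_{j>J}\alpha_j\le bmN/(2J^2)$. This gives the uniform bound. The squared $L^2$ norm is $\sum_{j>J}\mu_j\alpha_j$, which gives the other bound. ∎

**Choice of scales.** Let $J$ be the largest integer for which the harmonics of degree at most $J$ span a space of dimension at most $\eta D-1$. Set

$$
N=\Big\lfloor\frac{2J^2\log(1+\eta)}{bm}\Big\rfloor,\qquad \ell_1=h_N^{>J}+T_N,\qquad \ell_0=\ell-\ell_1 .
$$

Then $J^m\asymp N^{m/2}\asymp D$. The kernel $\ell_0$ has rank at most $\eta D-1$, and $|h_N^{>J}|\le\log(1+\eta)$.

For $|u|\le1$ and $t\ge0$, we have $\cosh(u+t)-1\lesssim u^2+e^t-1$. Lemma C.3 therefore gives

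$$
\mathbb E_0[\cosh\ell_1-1]\lesssim1/D. \tag{C.5}
$$

We also claim that, for large $D$,

$$
\bar r\,e^{\ell_1}\le(1+\eta)^2r. \tag{C.6}
$$

To see this, note that $re^{-T_N}\gtrsim e^{h_N}$, that $h_N$ decreases in $w$, and that $h_N\to b\log(1/w)$ as $N\to\infty$. For a small fixed $w_0$ and large $D$, we thus have $re^{-T_N}\ge\sup\bar r$ on $\{w<w_0\}$. On $\{w\ge w_0\}$, use $\bar r\le r$ and the uniform convergence $T_N\to0$. In both regions $\bar re^{T_N}\le(1+\eta)r$, and (C.6) follows.

### C.4 The Lower Bound

Let $A\in\mathcal B_D$. We may assume $\mathcal E_K(A)\le\Lambda^2/D$, since otherwise the bound already holds. Take $c$ from Lemma C.1 and put

$$
\tilde\Delta=A-\ell-c(x),\qquad M=A-\ell_0-c(x)=\tilde\Delta+\ell_1 .
$$

The kernel $M$ has rank at most $(1+\eta)D$.

**Step 1: The entries of $M$ have small cost.** Let $H=(1+\lambda)\Lambda/2$. Call a pair *bad* if $\max(M,\ell_1)>H$. Define $\Phi=\varphi(H)$ on bad pairs, and $\Phi=\varphi(M)$ on all other pairs. We show that

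$$
\bar r\,\Phi\le(1+\eta)^5\Psi(r,S,\tilde\Delta)+O(\cosh\ell_1-1). \tag{C.7}
$$

For real $t$ and $u\ge-\log(1+\eta)$, we have

$$
\varphi(t+u)\le(1+\eta)e^u\varphi(t)+(2+2/\eta)(\cosh u-1). \tag{C.8}
$$

To verify this, start from $\varphi(t+u)=e^u\varphi(t)+(e^u-1)t+\varphi(u)$. Young's inequality gives $yt\le\varphi(t)+y^2$ for $y\ge-1$. Apply it with $y=(1-e^{-u})/\eta$, multiply by $\eta e^u$, and use $\varphi(u)\le2(\cosh u-1)$.

If $\ell_1>H$, the last term of (C.7) suffices. Otherwise, put $t=\min(\tilde\Delta,H-\ell_1)$. Then $\Phi=\varphi(t+\ell_1)$, and $t$ lies between $0$ and $\tilde\Delta$.

Put $\rho=\bar re^{\ell_1}/(1+\eta)^2$, so that $\rho\le r$ by (C.6). Also $\rho\max(1,e^t)\lesssim e^H=o(S)$. By (C.3) and monotonicity,

$$
\rho\varphi(t)\le(1+\eta)^2\Psi(r,S,\tilde\Delta).
$$

Now (C.8), with $u=\ell_1$, proves (C.7). Integrating, and using Lemma C.1 and (C.5), gives

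$$
\mathbb E_0[\bar r\,\Phi]\le\frac{(1+\eta)^5}{1-2\eta}\,\mathcal E_K(A)+O(1/D)\lesssim\frac{\Lambda^2}D. \tag{C.9}
$$

**Step 2: Sampling a matrix.** Set

$$
n=\lceil De^{\lambda\Lambda}\rceil,\qquad w_*=\big(De^{(1-\eta)\Lambda}\big)^{-2/m}.
$$

Draw $z$ from $\pi$ conditioned on $|z|\le\kappa$. Given $z$, draw $n$ independent pairs $(x_i,y_i)$. The point $x_i$ has density $p_z$, and $y_i$ is uniform on the annulus

$$
\{y:\ w_*/2\le w(x_i,y)\le w_*\}.
$$

This annulus has measure $V\asymp1/(De^{(1-\eta)\Lambda})$.

**Step 3: Off-diagonal entries.** We have $|x_j-y_j|\le2\sqrt{w_*}$, and $\log p_z$ is $\kappa$-Lipschitz. So, given $z$, the density of $y_j$ is at most $(1+o(1))p_z$. For $i\ne j$, the unconditional density of $(x_i,y_j)$ is therefore at most $(1+o(1))\bar r/(1-\eta)$. Hence

$$
\mathbb E\Phi(x_i,y_j)\le\frac{1+o(1)}{1-\eta}\,\mathbb E_0[\bar r\,\Phi]. \tag{C.10}
$$

By (C.9) and a union bound, the probability that a given row contains a bad off-diagonal pair is

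$$
O\big(n\Lambda^2e^{-H}/D\big)=O\big(\Lambda^2e^{-(1-\lambda)\Lambda/2}\big)=o(1).
$$

**Step 4: Diagonal entries.** On the annulus, Lemma C.3(i) gives

$$
\ell_1=b\log\frac1{Nw_*}+O(1)=\lambda(1-\eta)\Lambda+O(1).
$$

Since $\lambda\log D\ge(1-\lambda)\Lambda$, we also have there

$$
r\gtrsim\big(De^{(1-\eta)\Lambda}\big)^\lambda\ge e^{(1-\lambda\eta)\Lambda}.
$$

The same lower bound holds for $S$, up to a constant. The density of $(x_i,y_i)$ is $O(1/V)$. Thus (C.4) and Lemma C.1 give

$$
\mathbb P\big(|\tilde\Delta(x_i,y_i)|>1\big)\lesssim\frac{\Lambda^2/D}{Ve^{(1-\lambda\eta)\Lambda}}\lesssim\Lambda^2e^{-(1-\lambda)\eta\Lambda}=o(1).
$$

**Step 5: Applying the trace–rank inequality.** Start with the matrix $(M(x_i,y_j))_{i,j\le n}$. Replace row $i$ by zero if it contains a bad off-diagonal pair, or if $|\tilde\Delta(x_i,y_i)|>1$. Call the result $B$. Its rank is still at most $(1+\eta)D$.

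Each row survives with probability $1-o(1)$, and then has diagonal entry $\lambda(1-\eta)\Lambda+O(1)$. For large $\Lambda$ it follows that $\operatorname{tr}B\ge0$, and that

$$
\mathbb E\operatorname{tr}B\ge(1-o(1))\,n\lambda(1-\eta)\Lambda,\qquad
\sum_i\varphi(B_{ii})\lesssim ne^{\lambda(1-\eta)\Lambda}=o(n^2/D).
$$

Off the diagonal, $\varphi(B_{ij})\le\Phi(x_i,y_j)$. Apply Lemma 2.5, take expectations, and use $\mathbb E(\operatorname{tr}B)^2\ge(\mathbb E\operatorname{tr}B)^2$. After division by $n^2$,

$$
\mathbb E\Phi(x_1,y_2)+o(1/D)\ge(1-o(1))\,\frac{\lambda^2(1-\eta)^2\Lambda^2}{2(1+\eta)D}.
$$

Combining this with (C.9) and (C.10) gives

$$
\mathcal E_K(A)\ge\Big(\frac{(1-2\eta)(1-\eta)^3}{(1+\eta)^6}-o(1)\Big)\frac{\lambda^2\Lambda^2}{2D}. \tag{C.11}
$$

### C.5 The Upper Bound

Let $N'=\lceil(De^\Lambda)^{2/m}\rceil$, which exceeds $N$ for large $\Lambda$. Put $\ell'=\ell-T_{N'}$.

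**Step 1: Truncation costs $O(1/D)$.** Suppose first that $\Lambda=\lambda\log D/(1-\lambda)$. We have $\varphi(-t)\le t$ for $t\ge0$. So (C.2) and Lemma C.3(ii) give

$$
\mathcal E_K(\ell')\le\mathbb E_0[rT_{N'}]\lesssim(De^\Lambda)^{-(1-\lambda)}=1/D .
$$

Suppose instead that $\Lambda=\log K$. Write $t_j=T_{N'}(X,Y_j)$, and choose $c=-\max_kt_k$ in (C.1). Then

$$
\varphi(-t_j-c)\le\sum_{k\ne j}\varphi(t_k).
$$

Indeed, the left side vanishes if $t_j$ is maximal, and is otherwise at most $\varphi(\max_kt_k)$. By independence and $\int r\,d\sigma=1$,

$$
\mathcal E_K(\ell')\le K\,\mathbb E_0[e^{T_{N'}}-1]\lesssim\frac K{De^\Lambda}=\frac1D .
$$

**Step 2: Rounding the peak.** Up to an additive constant, $\ell'=k_0+k$, where

$$
k_0=(1-\lambda)\frac s\tau+h_N^{\le J},\qquad k=1+h_N^{>J}+(h_{N'}-h_N).
$$

Both kernels are positive semidefinite polynomials in $s$, with constant diagonal. The first has rank at most $\eta D$. So it equals $R_0\langle f_0(x),f_0(y)\rangle$ for some $R_0>0$ and some unit-norm encoder $f_0$ of dimension $\lfloor\eta D\rfloor$.

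The second is nonnegative, and its diagonal is

$$
R=b\log(N'/N)+O(1)=\lambda\Lambda+O(1)=O(\log D).
$$

Apply Lemma B.1 to $k$, with $A_0=k_0$, in dimension $D'=D-\lfloor\eta D\rfloor$. This gives an encoder $f$. The concatenation

$$
\frac{(\sqrt{R_0}\,f_0,\ \sqrt R\,f)}{\sqrt{R_0+R}},
$$

used at temperature $1/(R_0+R)$, defines a score $A\in\mathcal C_D$ with

$$
\mathcal E_K(A)\le O(1/D)+\frac{R^2}{2D'}+\frac{5R}{D'}\le\frac{1+o(1)}{1-\eta}\,\frac{\lambda^2\Lambda^2}{2D}. \tag{C.12}
$$

Since $\mathcal C_D\subset\mathcal B_D$, letting $\eta\to0$ in (C.11) and (C.12) proves Theorem 2.3. ∎

## D Proof of the Ceiling

*Proof of Theorem 3.1.* (a) With $q=(1+s)/2$,

$$
g(s)-g(-1)=\frac{2(1-\lambda)}\tau\,q+\lambda\beta\sum_{k\ge1}\frac1k\Big(\frac{2q}{2+\varepsilon}\Big)^k .
$$

The kernel $q=(1+\langle f(x),f(y)\rangle)/2$ is nonnegative and has a measurable unit-norm feature map. So do its powers, by taking tensor products. A weighted direct sum of these maps shows that $g(\langle f(x),f(y)\rangle)-g(-1)$ satisfies the hypotheses of Lemma B.1, with diagonal $R$. Apply that lemma with $A_0=g(-1)$, and note that constants do not affect the loss.

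(b) Choose $\lambda<1$ with $\lambda^2/2>c$. Use the endpoint model with $m=1$, $\beta=1/2$ and $\tau=1$. Let $g_D$ have these same parameters and $\varepsilon=D^{-2/(1-\lambda)}$. For $K=\infty$,

$$
R_D=\frac{\lambda}{1-\lambda}\log D+O(1)=\Lambda+O(1).
$$

With the identity encoder, and up to an additive constant,

$$
g_D-\ell=-\frac\lambda2\log\Big(1+\frac{\varepsilon}{2w}\Big).
$$

For positive pairs, $\mathbb P(w\le t)\lesssim t^{(1-\lambda)/2}$. Using (C.2) and $\varphi(-t)\le t$ for $t\ge0$, we obtain

$$
\mathcal E_\infty(g_D)\lesssim\int_0^\infty\log\Big(1+\frac\varepsilon{2t}\Big)\,t^{(1-\lambda)/2-1}dt\lesssim\varepsilon^{(1-\lambda)/2}=\frac1D .
$$

By Theorem 2.3, every score in $\mathcal B_D$ has excess at least $(\lambda^2/2-o(1))R_D^2/D$. The difference exceeds $cR_D^2/D$ for all large $D$. ∎
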